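\documentclass[11pt]{llncs}

\usepackage{amsmath, amssymb, cite}
\spnewtheorem{problemEnv}{Problem}{\bfseries}{\itshape}

\newcommand{\cl}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\pareto}{{\sc Pareto Clustering}}
\newcommand{\sat}{{\sc Cubic 1-in-3-Sat}}

\begin{document}

\title{Maximizing Any Monotone, Informative\\ Clustering Index is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Many quality indices for graph clusterings have been introduced as
alternatives to modularity. Some are known to be NP-hard to optimize, each
by a reduction of its own, which leaves open whether a better designed index
could be tractable. We exclude this under two mild conditions. For fixed
cluster sizes the index must prefer more edge weight inside clusters, and on
dense regular graphs with a pronounced community structure its optimum must
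not be a trivial clustering. Finding an optimal clustering is NP-hard for
every such index, whatever its functional form. A quantitative version of the
first condition gives the same conclusion for unweighted graphs. It applies,
among others, to the map equation, structural entropy, Z-modularity, and the
planted partition likelihood.
\end{abstract}

\section{Introduction}

The usual way to find communities in a network is to fix an index that rates
partitions of the vertices, and then to search for a partition with the best
rating.

For the best-known index, \emph{modularity}~\cite{ng}, Brandes et
al.~\cite{brandes} proved that this search is NP-hard. Later work added
hardness of approximation~\cite{dd,dlt} and algorithms with additive
guarantees~\cite{gm}. Meanwhile, numerous competing indices have appeared, for
example modularity with a resolution parameter~\cite{rb}, the map
equation~\cite{map}, structural entropy~\cite{lp}, Z-modularity~\cite{mk}, and
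the planted partition likelihood~\cite{newman}. Hardness has been established
case by case, e.g., for conductance and some density measures~\cite{ss},
surprise~\cite{fkw}, bipartite modularity~\cite{ms}, and a variant of
modularity density~\cite{smt}. For others, notably the map equation, we know
of no proof. Axiomatic studies~\cite{kleinberg,lm,bhs} do treat whole classes
of methods, but they ask which properties can hold together and do not
consider running time.

The obstacle to a general hardness result is that an index chooses the number
and sizes of its clusters itself. Partitioning is hard when the sizes are
prescribed~\cite{gjs}, and Wagner and Wagner~\cite{ww} showed that it is hard
to find a minimum cut with at least $n^\delta$ vertices on each side. An index,
however, might always settle on sizes for which the given graph happens to be
easy. Fleck et al.~\cite{fkw} meet exactly this difficulty. They observe that
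the optima of surprise are Pareto optimal for a hard bicriteria problem, and
still need a separate reduction.

In this paper, we construct graphs on which all nontrivial choices of sizes
are hard at once. It is NP-hard to find \emph{any} nontrivial clustering of
these graphs that cannot be improved in one cluster without harming another
or changing the sizes. The graphs are regular and have modularity arbitrarily
close to~1. Hence, unless P~=~NP, an index that rewards intra-cluster edges can
be optimized efficiently only if it overlooks very pronounced communities. The
intractability found in~\cite{brandes} cannot be removed by a different
trade-off between edges and cluster sizes.

\section{Clustering Indices}

A \emph{graph} $G$ consists of a set $V$ of $n$ vertices and a rational weight
$w(u,v)\in[0,1]$ for every unordered pair of distinct vertices. It is
\emph{simple} if all weights are 0 or 1. For $C\subseteq V$, let $w(C)$ be the
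total weight of the pairs in $C$, and let $m=w(V)>0$. The degree $\deg(v)$ is
the total weight of the pairs containing $v$. A \emph{clustering}
$\cl=\{C_1,\ldots,C_t\}$ is a partition of $V$. We put
\[
 x(C)=\frac{w(C)}{m}~,\qquad y(C)=\frac{\sum_{v\in C}\deg(v)}{2m}~,
\]
so that modularity is $\sum_{C\in\cl}\bigl(x(C)-y(C)^2\bigr)$. A
\emph{clustering index} is an arbitrary function $\Phi$ that assigns a real
number to each clustering of each graph. Larger values are better.

Our conditions on $\Phi$ concern regular graphs only. There $y(C)=|C|/n$, so it
does not matter whether clusters are measured by vertices or by degrees.
Moreover, among sets of equal size, more internal weight is the same as a
smaller cut.

A clustering $\{C'_1,\ldots,C'_t\}$ with $|C'_i|=|C_i|$ for all $i$ is a
\emph{rearrangement} of $\cl$. Its \emph{gain} and \emph{loss} are
\[
 \max_i\,\bigl(x(C'_i)-x(C_i)\bigr)
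 \qquad\text{and}\qquad
 \sum_i\bigl(x(C_i)-x(C'_i)\bigr)^+~,
\]
where $r^+=\max\{r,0\}$. We call $\cl$ \emph{Pareto optimal} if it has no
rearrangement with positive gain and zero loss.

\begin{definition}
An index is \emph{monotone} if, on regular graphs, every rearrangement with
positive gain and zero loss strictly increases its value.
\end{definition}

Note that clusterings with different cluster sizes may be ranked in any way.
Also, in contrast to the axiom of the same name in~\cite{lm}, different graphs
are never compared.

A clustering is \emph{$s$-trivial} if each of its clusters has fewer than $s$
or more than $n-s$ vertices, and \emph{trivial} if this holds for $s=n/\ln n$.
A graph is \emph{$k$-clustered} if it is regular of degree at least $n/k^2$ and
can be split into $k$ parts of equal size, each of which sends at most a $2/k$
fraction of its degree sum to the other parts. These parts have modularity at
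least $1-3/k$. On the other hand, the degree bound implies
\begin{equation}\label{eq:dense}
 x(C)\le k^2y(C)^2\qquad\text{for all } C\subseteq V~.
\end{equation}
A trivial clustering of a large $k$-clustered graph therefore either puts
almost all vertices together or cuts almost all of the weight.

\begin{definition}
An index is \emph{informative} if there is a $k\ge3$ such that no sufficiently
large $k$-clustered graph has a trivial optimal clustering.
\end{definition}

Neither condition implies hardness by itself. The coverage $\sum_C x(C)$ is
monotone, the index $-|\max_C y(C)-\frac12|$ is informative, and both are easy
to maximize.

\section{NP-Hardness}

We first study a search problem in which no index appears. It has two fixed
parameters, $k\ge3$ and $0<\delta<1$. As usual, a search problem is called
NP-hard if an NP-complete problem can be decided in polynomial time with an
oracle for it. Our reductions call the oracle once.

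\begin{problemEnv}[\pareto]
Given a $k$-clustered graph, find a Pareto optimal clustering that is not
$n^\delta$-trivial.
\end{problemEnv}
%
For large $n$ there always is a solution, for instance a minimum bisection. We
reduce from the following NP-complete problem~\cite{gonzalez,mr}.

\begin{problemEnv}[\sat]
Given a formula $\varphi$ in which every clause consists of three distinct
unnegated variables and every variable occurs in exactly three clauses, is
there an assignment that makes exactly one variable of each clause true?
\end{problemEnv}
%
We call $\varphi$ \emph{satisfiable} if the answer is yes. Throughout we may
assume that $\varphi$ is sufficiently large.

The graph will be a ring of equal blocks. As in~\cite{gjs}, the instance is
encoded by removing weight from a complete graph. We do this inside the blocks,
in such a way that a good subset of a block, of almost any size, proves
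$\varphi$ satisfiable. A clustering might try to avoid the issue by not
splitting any block. The ring ensures that such a clustering is either trivial
or can be improved by turning it through half a block. The first two lemmas
contrast rainbow colorings with evenly spread sets, a type of promise studied
in~\cite{gl}. The version needed here has an elementary proof.

We begin with a system $F$ of triples of \emph{nodes}. There are three
\emph{terminals} $r_1,r_2,r_3$, which form a triple. For each $i\in\{1,2,3\}$
we add a separate set of new nodes, namely $\bar v$ for every variable $v$, and
$v_c,p_{vc},p'_{vc}$ for every occurrence of $v$ in a clause $c$. On these we
place the triples
\begin{itemize}
\item $\{r_i,p_{vc},p'_{vc}\}$ and $\{\bar v,p_{vc},v_c\}$ for every occurrence,
\item $\{v_c : v\in c\}$ for every clause $c$.
\end{itemize}
Let $f$ be the number of triples. All terminals lie in the same number $g$ of
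triples, and every other node lies in one, two or three. A set \emph{splits}
another set if it contains some but not all of its elements.

\begin{lemma}\label{lem:triples}
If $\varphi$ is satisfiable, the nodes can be colored with three colors so that
every triple contains all three. If $\varphi$ is not satisfiable and a set $S$
of nodes splits $\{r_1,r_2,r_3\}$, then $|S\cap e|$ is not the same for all
$e\in F$.
\end{lemma}
\begin{proof}
Fix a satisfying assignment and give $r_i$ the color $i$. We color the nodes
added for $i=1$; the other two cases are symmetric. If $v$ is true, then $v_c$
gets color~1, $\bar v$ and $p'_{vc}$ get color~2, and $p_{vc}$ gets color~3. The
two false occurrences in each clause get the colors 2 and~3. If $v$ is false,
then $\bar v$ gets color~1, $p'_{vc}$ gets the color of $v_c$, and $p_{vc}$ gets
the remaining color. Every triple now contains all colors.

Conversely, let $S$ split the terminals and meet all triples equally often.
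Passing to the complement if necessary, it meets every triple exactly once. Say
$r_i\in S$, and consider the nodes added for this $i$. No $p_{vc}$ is in $S$, so
$v_c\in S$ if and only if $\bar v\notin S$. Setting $v$ true whenever
$\bar v\notin S$ satisfies $\varphi$.
\qed\end{proof}

Next, let $q\ge7$ be an integer, and take the elements of $\Z_q$ as nodes. For
every $i\in\Z_q$ attach a copy $F_i$ of $F$ whose terminals are the
\emph{window} $\{i,i+1,i+2\}$ and whose other nodes are new. We draw a random
set $Y$ of $q$ nodes as follows. Mark every $i\in\Z_q$ independently with
probability $1/2$, and call $i$ \emph{active} if it is marked and $i\pm1$,
$i\pm2$ are not. The windows of active indices are disjoint. Starting from
$\Z_q$, replace the window of each active $i$ by an independent, uniformly
chosen triple of $F_i$. The result is $Y$. We set $T=2^{13}f^2$.

\begin{lemma}\label{lem:random}
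If $\varphi$ is satisfiable, the nodes can be colored with $q$ colors so that
$Y$ always contains exactly one node of each color. Otherwise, every set $S$ of
nodes satisfies
\begin{eqnarray}
 \Pr\bigl[\,|S\cap Y|\ne j\,\bigr] &\ge& 8/T
   \qquad\text{for } j=1,\ldots,q-1~,\label{eq:one}\\
 \Pr\bigl[\,|S\cap Y|\notin\{j,j+1\}\,\bigr] &\ge& 8/T
   \qquad\text{for } j=2,\ldots,q-3~.\label{eq:two}
\end{eqnarray}
\end{lemma}
\begin{proof}
In the satisfiable case, give the nodes of $\Z_q$ distinct colors and use
Lemma~\ref{lem:triples} to color each $F_i$ with the colors of its window.

Now let $\varphi$ be unsatisfiable, and note that $8/T=2^{-10}f^{-2}$. Call $i$
\emph{uneven} if $|S\cap e|$ is not constant on $F_i$. By
Lemma~\ref{lem:triples}, this is the case whenever $S$ splits the window of
$i$. If $i$ is not uneven, replacing its window does not affect $|S\cap Y|$.

For \eqref{eq:one}, suppose that some $i$ is uneven. It is active with
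probability $2^{-5}$. Given this and all other choices, at least one of the $f$
triples of $F_i$ yields $|S\cap Y|\ne j$. If no index is uneven, then $S$
contains all or none of $\Z_q$, and $|S\cap Y|$ is always $q$ or always~0.

For \eqref{eq:two}, suppose first that two uneven indices have disjoint
windows. Both are active with probability at least $2^{-10}$. Given this and all
other choices, two of the $f^2$ ways to choose their triples yield values of
$|S\cap Y|$ that differ by at least~2. One of these lies outside $\{j,j+1\}$.

In the remaining case there are at most five uneven indices. With probability
at least $2^{-5}$ none of them is marked, and then $|S\cap Y|=|S\cap\Z_q|$. It
suffices to show that this number is not between 2 and $q-2$. If it were, the
cycle $\Z_q$ would have two disjoint edges split by $S$. The other $q-4\ge3$
nodes form at most two paths, one of which has at least two nodes. Adding its
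two ends to the adjacent edges gives two disjoint windows split by $S$, a
contradiction.
\qed\end{proof}

The random set serves only to define weights. A node $u$ lies in $Y$ with
probability $a_u/(32f)$, where $a_u=29f+3g$ for $u\in\Z_q$ and
$a_u\in\{1,2,3\}$ otherwise. The event $u\in Y$ depends on at most seven marks
and, given these, on at most one triple. Hence $\Pr[u,v\in Y]$ is a multiple of
$2^{-14}f^{-2}$ and can be computed in polynomial time.

Let $z\ge1$ be a further integer and $h=32fz$. A \emph{gadget} is obtained by
replacing every node $u$ with $za_u$ vertices, its \emph{twins}. Choose one twin
of each node uniformly and independently, and let $\hat Y$ consist of the
chosen twins of the nodes in $Y$. Every vertex lies in $\hat Y$ with
probability $1/h$, so the gadget has $qh$ vertices. For two distinct vertices
of the gadget define the \emph{penalty}
\[
 \pi(u',v')=z^2\Pr[u',v'\in\hat Y]~.
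\]
It is 0 for twins of the same node, and $\Pr[u,v\in Y]/(a_ua_v)$ for twins of
different nodes $u,v$. So the penalties lie in $[0,1]$, do not depend on $z$,
and have a common denominator $D=O(f^4)$. At each vertex they sum to
$z^2(q-1)/h$.

A \emph{block} consists of $T$ disjoint gadgets. With $\tau=Th$, it has
$b=q\tau$ vertices. Put $N=k^2$ and $W=k^3$. The graph $G(\varphi)$ consists of
$N$ blocks $B_\ell$, $\ell\in\Z_N$, and has the weights $w=\omega/(W+2)$, where
\[
 \omega(u,v)=\begin{cases}
  1+W & \text{if $u$ and $v$ lie in consecutive blocks,}\\
  1-\pi(u,v) & \text{if $u$ and $v$ lie in the same gadget,}\\
  1 & \text{otherwise.}
 \end{cases}
\]
This graph is regular. Its degree with respect to $\omega$ is at least $2Wb$,
so with respect to $w$ it is at least $b=n/k^2$. Cut the ring into $k$ arcs of
$k$ blocks each. The fraction of its degree sum that an arc sends to the others
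is at most
\begin{equation}\label{eq:arcs}
 \frac{kb\cdot Nb+2Wb^2}{kb\cdot 2Wb}=\frac{3}{2k}~.
\end{equation}
Thus, $G(\varphi)$ is $k$-clustered.

To compute the weight of a cluster, consider a subset $S$ of one block. Draw
$\hat Y$ in a uniformly chosen gadget of this block, and let $X=|S\cap\hat Y|$.
Its mean is $\mu=|S|/\tau$. With $j=\lfloor\mu\rfloor$, define
\[
 \psi(\mu)=j\mu-\frac{j(j+1)}2~,\qquad
 \ex(S)=\E\,\frac{(X-j)(X-j-1)}2~.
\]
The \emph{excess} $\ex(S)$ is at least the expected distance of $X$ from
$\{j,j+1\}$, and in particular nonnegative. The penalties inside $S$ sum to
\[
 z^2T\;\E\binom X2=z^2T\bigl(\psi(\mu)+\ex(S)\bigr)~,
\]
which also shows that $\ex(S)$ can be computed in polynomial time. We call the
sets $C\cap B_\ell$ the \emph{pieces} of a cluster $C$. If $c_\ell$ denotes
their sizes, then
\begin{equation}\label{eq:weight}
 \omega(C)=\binom{|C|}2+W\sum_\ell c_\ell c_{\ell+1}
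  -z^2T\sum_\ell\Bigl(\psi(c_\ell/\tau)+\ex(C\cap B_\ell)\Bigr)~.
\end{equation}

A subset of a block is \emph{critical} if $2\le\mu\le q-2$, or if
$|\mu-i|\le1/T$ for an integer $1\le i\le q-1$. This depends on its size only. A
critical set of excess less than $2/T$ is a \emph{witness}. The name is
justified by the next lemma.

\begin{lemma}\label{lem:sound}
If $\varphi$ is not satisfiable, there is no witness.
\end{lemma}
\begin{proof}
Let $S$ be critical. Once the gadget and the twins have been chosen, $X$ equals
$|S'\cap Y|$ for a fixed set $S'$ of nodes. So \eqref{eq:one} and
\eqref{eq:two} hold for $X$. If $2\le\mu<q-2$, then \eqref{eq:two} gives
$\ex(S)\ge8/T$. Otherwise $|\mu-i|\le1/T$ for some $1\le i\le q-1$, and
$i\in\{j,j+1\}$. We have
\[
 \E|X-i|=\begin{cases}
  (\mu-i)+2\,\E(i-X)^+ & \text{if } i=j~,\\
  (i-\mu)+2\,\E(X-i)^+ & \text{if } i=j+1~.
 \end{cases}
\]
Both expressions are at most $1/T+2\ex(S)$, while $\E|X-i|\ge8/T$ by
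\eqref{eq:one}. Hence $\ex(S)>2/T$.
\qed\end{proof}

In the satisfiable case, by contrast, a block can be shared among any number of
clusters in a way that suits all of them simultaneously.

\begin{lemma}\label{lem:share}
Let $\varphi$ be satisfiable. For any nonnegative integers with sum $b$, a
block can be partitioned into sets of these sizes such that the critical sets
have excess at most $1/T$ and all others have excess~0.
\end{lemma}
\begin{proof}
Color the nodes as in Lemma~\ref{lem:random}, and give twins the color of their
node. The vertices of one color in one gadget form a \emph{cell}. The set
$\hat Y$ contains exactly one vertex from each cell of its gadget, so every cell
has $h$ vertices. List the vertices of the block cell by cell, first the cells
of the first color in gadgets $1,\ldots,T$, then those of the second color in
the same order, and so on. Cut this list into intervals of the required sizes.

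Consider one interval $S$. Any $\tau$ consecutive vertices of the list include
exactly $h$ from each gadget, so $S$ has between $jh$ and $(j+1)h$ vertices in
each gadget. If $S$ splits no cell of a gadget, it contains $j$ or $j+1$ of its
cells. If it splits exactly one, it contains $j$ others. In both cases
$X\in\{j,j+1\}$ in this gadget, which thus contributes nothing to the excess.

Only the first and the last cell met by $S$ can be split. Suppose they are
distinct, both split, and in the same gadget. They start $i\tau$ positions
apart for some $1\le i\le q-1$, and $|S|$ differs from $i\tau$ by less than
$h=\tau/T$. So $S$ is critical and $j\in\{i-1,i\}$. In this one gadget
$X\in\{i-1,i,i+1\}$, and therefore $(X-j)(X-j-1)/2\le1$. The gadget is chosen
with probability $1/T$, which gives $\ex(S)\le1/T$.
\qed\end{proof}

Call a clustering of $G(\varphi)$ \emph{improvable} if it has a rearrangement
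that decreases $\omega(C)$ for no cluster and increases it by at least $z^2$ for
some cluster. The following two lemmas show that, for satisfiable $\varphi$,
every nontrivial clustering without a witness is improvable.

\begin{lemma}\label{lem:critical}
Let $\varphi$ be satisfiable. If some piece of a clustering is critical and no
piece is a witness, the clustering is improvable.
\end{lemma}
\begin{proof}
Keep the sizes of all pieces and repartition every block by
Lemma~\ref{lem:share}. In \eqref{eq:weight} only the excesses change. None of
them increases, and that of a critical piece drops from at least $2/T$ to at
most $1/T$. Its cluster gains at least $z^2$.
\qed\end{proof}

It remains to treat clusterings without critical pieces. Here we turn the ring.
Some care is needed, because there may be very many small clusters and none of
them is allowed to lose anything.

\begin{lemma}\label{lem:turn}
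There is a constant $K$, depending only on $k$, such that the following holds
for $q\ge Kf^4$. If $\varphi$ is satisfiable, every clustering that has no
critical piece and is not $2N\tau$-trivial is improvable.
\end{lemma}
\begin{proof}
Every piece has fewer than $2\tau$ or more than $b-2\tau$ vertices. In the
second case we say that the cluster \emph{owns} the block. A cluster is
\emph{large} if it owns a block, and \emph{small} otherwise. Some cluster, say
$C_1$, has between $2N\tau$ and $n-2N\tau$ vertices, so it owns some but not all
blocks. As a block has at most one owner, there are at most $N$ large clusters,
and none of them owns all blocks.

Let $c^i$ be the vector of the piece sizes of $C_i$, let $\sigma$ be the cyclic
shift of coordinates, and let $\mathbf 1$ be the all-ones vector. With
$\theta=6N^2/q\le1$, put
\[
 \bar c^{\,i}=(1-\theta)\,\frac{c^i+\sigma c^i}2+\theta\,\frac{|C_i|}N\,\mathbf 1~.
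\]
Each $\bar c^{\,i}$ is a convex combination of the shifts of $c^i$, and
$\sum_i\bar c^{\,i}=b\mathbf 1$. We round these vectors to new piece sizes $d^i$.

For the small clusters we use a standard argument on basic solutions (cf.\
\cite{lst}). Consider the polytope of all $\lambda_{ir}\ge0$, for $C_i$ small
and $r\in\Z_N$, with
\[
 \sum_r\lambda_{ir}=1\ \text{ for each } i~,\qquad
 \sum_{i,r}\lambda_{ir}\,\sigma^rc^i=\sum_{C_i\text{ small}}\bar c^{\,i}~.
\]
It is not empty. At a vertex, the number of positive variables is at most the
number of equations, so all but at most $N$ small clusters have only one
positive variable. For each small cluster let $d^i=\sigma^rc^i$ for some $r$
with $\lambda_{ir}>0$. Summed over the small clusters, $d^i-\bar c^{\,i}$ is at
most $2N\tau$ in absolute value in every coordinate.

For a large cluster $C_i\ne C_1$, obtain $d^i$ by rounding the entries of
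$\bar c^{\,i}$ up or down so that their sum is preserved. Finally, let
$d^1=b\mathbf 1-\sum_{i\ne1}d^i$. Its entries sum to $|C_1|$ and differ from
those of $\bar c^{\,1}$ by at most $2N\tau+N\le3N\tau$. They are nonnegative,
because every entry of $\bar c^{\,1}$ is at least $\theta b/(2N)=3N\tau$. We can
therefore partition each block $B_\ell$ by Lemma~\ref{lem:share} with the sizes
$d^i_\ell$. This defines a rearrangement $\{C'_1,\ldots,C'_t\}$.

A small cluster has the same piece sizes as before, up to a shift. Its new
pieces are not critical and have excess~0, so by \eqref{eq:weight} it loses
nothing.

Now let $C_i$ be large, let $o\in\{0,1\}^N$ indicate the blocks it owns, and let
$o'=(o+\sigma o)/2$. In what follows, implied constants depend only on $k$. In
every coordinate,
\[
 c^i/b=o+O(1/q)~,\qquad d^i/b=o'+O(1/q)~.
\]
Put $\kappa=z^2T/\tau^2=2^{-23}f^{-4}$. Since $|\psi(\mu)-\mu^2/2|\le q$ for
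$0\le\mu\le q$, we have $z^2T\psi(c/\tau)=\kappa c^2/2+O(b^2/q)$. The old
excesses are nonnegative, and the new ones cost at most $Nz^2=O(b^2/q)$. So
\eqref{eq:weight} yields
\[
 \omega(C'_i)-\omega(C_i)\ \ge\ b^2\bigl(R(o')-R(o)-O(1/q)\bigr)~,
\]
where
\[
 R(s)=W\sum_\ell s_\ell s_{\ell+1}-\frac\kappa2\sum_\ell s_\ell^2~.
\]
Suppose $C_i$ owns $L$ blocks, which form $A$ maximal arcs of the ring. As
$0<L<N$, we have $A\ge1$, $\sum_\ell o_\ell o_{\ell+1}=L-A$ and
$\sum_\ell o_\ell o_{\ell+2}\ge L-2A$. Hence
\begin{eqnarray*}
 \sum_\ell o'_\ell o'_{\ell+1}&\ge&\tfrac14\bigl(L+2(L-A)+(L-2A)\bigr)\ =\ L-A~,\\
 \sum_\ell (o'_\ell)^2&=&\tfrac14\bigl(2L+2(L-A)\bigr)\ =\ L-A/2~.
\end{eqnarray*}
Thus $R(o')-R(o)\ge\kappa/4$. If $K$ is large enough, every large cluster gains
at least $\kappa b^2/8=z^2Tq^2/8\ge z^2$.
\qed\end{proof}

Together, the last four lemmas show that the answer to \sat\ can be read off
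any nontrivial Pareto optimal clustering of $G(\varphi)$.

\begin{theorem}\label{thm:pareto}
For all $k\ge3$ and $0<\delta<1$, \pareto\ is strongly NP-hard.
\end{theorem}
\begin{proof}
Take $z=1$ and $q=\lceil\max\{Kf^4,(2N\tau)^{1/\delta}\}\rceil$. The graph
$G(\varphi)$ is constructed in polynomial time, and its weights have a
polynomially bounded common denominator. As $n\ge q$, we have
$2N\tau\le n^\delta$.

Given a solution of \pareto\ for $G(\varphi)$, we test whether one of its
pieces is a witness. If $\varphi$ is not satisfiable, none is, by
Lemma~\ref{lem:sound}. If $\varphi$ is satisfiable, one must be. Otherwise the
solution would be improvable by Lemma~\ref{lem:critical} or
Lemma~\ref{lem:turn}, and hence not Pareto optimal.
\qed\end{proof}

Unless P~=~NP, the bound $n^\delta$ cannot be replaced by a constant $s$. A
heaviest set of $s$ vertices is found by enumeration, and together with its
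complement it forms a Pareto optimal clustering. Our main result is now
immediate.

\begin{theorem}\label{thm:main}
For every monotone and informative clustering index, finding an optimal
clustering is strongly NP-hard.
\end{theorem}
\begin{proof}
Let $k$ be as in the definition of an informative index. An optimal clustering
of a large $k$-clustered graph is not trivial, and hence not $\sqrt n$-trivial.
By monotonicity it is Pareto optimal. So it solves \pareto\ with $\delta=1/2$.
\qed\end{proof}

Note that the reduction never evaluates the index, and depends on it only
through $k$.

\section{Simple Graphs}

To dispense with weights, we replace them by pseudo-random edges. This causes
small errors in all clusters, so the index has to accept a small loss in return
for a much larger gain.

\begin{definition}
An index is \emph{robustly monotone} if there is a $\delta>0$ such that, on all
sufficiently large simple regular graphs, every rearrangement with gain at
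least $n^{-\delta}$ and loss at most $n^{-1/4}$ strictly increases its value.
\end{definition}

The next lemma uses a character sum estimate of a familiar kind (see, e.g.,
\cite{ks}). The construction is arranged to give an exactly regular graph
without loops.

\begin{lemma}\label{lem:simple}
Let $M$ be a multiple of $2(W+2)D$ with $M\ge6k^3$, and let $z=M^3$. In time
polynomial in $n$ one can construct a simple $k$-clustered graph $G'(\varphi)$
on the vertices of $G(\varphi)$ whose weights $w'$ satisfy
\[
 |w'(C)-w(C)|\le\frac nM\,|C|\qquad\text{for all } C\subseteq V~.
\]
\end{lemma}
\begin{proof}
Let $V_1$, $n_1$ and $w_1$ be the vertex set, its size and the weights obtained
for $z=1$, and put $w_1(u,u)=1/(W+2)$. We identify $V$ with $V_1\times\Z_M^3$ so
that distinct vertices $(u,\alpha)$ and $(v,\beta)$ are joined with weight
$w_1(u,v)$. Let
\[
 I_{uv}=\{\pm1,\ldots,\pm Mw_1(u,v)/2\}\subseteq\Z_M~.
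\]
As $w_1<1$, this set has $Mw_1(u,v)$ elements and does not contain~0. In
$G'(\varphi)$ we join $(u,\alpha)$ and $(v,\beta)$ if
\[
 \alpha_3-\beta_3+\alpha_1\beta_2-\alpha_2\beta_1\in I_{uv}~.
\]
The expression changes sign when the vertices are exchanged, and it vanishes
when they are equal. So the graph is undirected and has no loops. Each vertex
$(u,\alpha)$ has exactly $zw_1(u,v)$ neighbors of the form $(v,\beta)$. Hence
$G'(\varphi)$ is regular, and its degree exceeds that of $G(\varphi)$ by
$1/(W+2)$.

Fix $u$ and $v$. Let $\zeta$ be the $M$-th root of unity
$\exp(2\pi\mathrm i/M)$, and let $\hat I(t)=\sum_{s\in I_{uv}}\zeta^{-ts}$. By
Fourier inversion, the part of the adjacency matrix belonging to $u$ and $v$ is
\[
 \sum_{-M/2<t\le M/2}\hat I(t)\;U_t\otimes P_t~,
\]
where $U_t$ has the entries $\zeta^{t(\alpha_1\beta_2-\alpha_2\beta_1)}$ and
$P_t$ has the entries $\zeta^{t(\alpha_3-\beta_3)}/M$. The term for $t=0$ is the
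constant matrix with entries $w_1(u,v)$. For $t\ne0$, every row of $U_tU_t^*$
has $\gcd(t,M)^2$ entries equal to $M^2$ and is zero elsewhere, so $U_t$ has
spectral norm at most $M|t|$. Summing two geometric series gives
$|\hat I(t)|\le2/|\sin(\pi t/M)|\le M/|t|$. Since the $P_t$ are orthogonal
projections onto mutually orthogonal lines, the terms with $t\ne0$ together have
norm at most $M^2$.

If $C$ contains $s_u$ vertices of the form $(u,\alpha)$, it follows that
\[
 \Bigl|\,2w'(C)-2w(C)-\frac{|C|}{W+2}\Bigr|
 \ \le\ M^2\sum_{u,v}\sqrt{s_us_v}\ \le\ n_1M^2|C|\ =\ \frac nM\,|C|~.
\]
This implies the stated bound. In turn, the fraction in \eqref{eq:arcs} grows by
at most $3k^2/M\le1/(2k)$, so $G'(\varphi)$ is $k$-clustered.
\qed\end{proof}

In the following theorem, the index needs to be informative on simple graphs
only.

\begin{theorem}\label{thm:simple}
For every robustly monotone and informative clustering index, finding an
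optimal clustering of a simple regular graph is NP-hard.
\end{theorem}
\begin{proof}
Let $k$ and $\delta$ be the constants of the index, and take
$q=\lceil Kf^4\rceil$. This fixes $n_1$. Let $M$ be the least number admitted by
Lemma~\ref{lem:simple} with $M\ge n_1^{\max\{3,1/\delta\}}$. Then $n=n_1M^3$ is
polynomial in $f$, and
\[
 M\ge n^{3/10}~,\qquad n_1\le n^{\delta/3}~,\qquad
 2N\tau=\frac{2n}q\le\frac n{\ln n}~.
\]
Let $\cl$ be an optimal clustering of $G'(\varphi)$. It is not trivial, and thus
not $2N\tau$-trivial.

Suppose that $\cl$ is improvable as a clustering of $G(\varphi)$, and apply the
same rearrangement in $G'(\varphi)$. By Lemma~\ref{lem:simple}, one cluster gains
at least $z^2/(W+2)-2n^2/M$ edges, and all clusters together lose at most
$2n^2/M$. We have $z=n/n_1$, and $G'(\varphi)$ has between $n^2/(2k^2)$ and
$n^2/2$ edges. For large $\varphi$, the gain and the loss are therefore bounded
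from below and above, respectively, by
\[
 \frac{2}{(W+2)n_1^2}-\frac4M\ \ge\ n^{-\delta}
 \qquad\text{and}\qquad
 \frac{4k^2}M\ \le\ n^{-1/4}~.
\]
This contradicts the optimality of $\cl$. So $\cl$ is not improvable, and as in
Theorem~\ref{thm:pareto} one of its pieces is a witness if and only if $\varphi$
is satisfiable.
\qed\end{proof}

\section{Particular Indices}

Proving an index hard now amounts to checking two conditions. Abbreviate
$x=x(C)$, $y=y(C)$ and $e=y-x$, and let all sums range over the clusters. With
$\xi=\sum x$ and $\nu=\sum y^2$, we consider
\begin{enumerate}
\item[(a)] modularity with a fixed resolution $\gamma>0$~\cite{rb}, which is
 $\xi-\gamma\nu$;
\item[(b)] Z-modularity~\cite{mk}, which is $(\xi-\nu)/\sqrt{\nu(1-\nu)}$;
\item[(c)] the log-likelihood of the assortative degree-corrected planted
 partition model~\cite{newman} with fitted parameters, whose maximizers are those
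 of
 \[
  \operatorname{sign}(\xi-\nu)
  \Bigl(\xi\ln\frac\xi\nu+(1-\xi)\ln\frac{1-\xi}{1-\nu}\Bigr)
 \]
 whenever this expression takes a positive value;
\item[(d)] two-dimensional structural entropy~\cite{lp}, which is minimized by
 maximizing $H=\sum x\ln(1/y)$;
\item[(e)] the two-level map equation~\cite{map}, which is to be minimized and
 equals, up to a term independent of the clustering,
 \[
  \Lambda=(1-\xi)\ln(1-\xi)+\sum\bigl((e+y)\ln(e+y)-2e\ln e\bigr)~.
 \]
\end{enumerate}
We use $0\ln0=0$, and (b) and (c) are 0 if there is only one cluster.

\begin{corollary}
For each of the indices (a)--(e), finding an optimal clustering of a simple
regular graph is NP-hard.
\end{corollary}
\begin{proof}
We first verify robust monotonicity with $\delta=1/10$. Consider a
rearrangement with gain $\Delta\ge n^{-1/10}$ and loss at most $n^{-1/4}$. It
preserves $\nu$ and increases $\xi$, which settles (a)--(c).

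For (d), note that $2y-1\le x\le y$ for every set. The cluster that gains
$\Delta$ thus has $\ln(1/y)\ge1-y\ge\Delta$. So $H$ grows by at least
$\Delta^2-n^{-1/4}\ln n$, which is positive for large $n$.

For (e), move the values $e$ linearly from the old to the new clustering in time
$t\in[0,1]$. Since $1-\xi=\sum e$, the partial derivative of $\Lambda$ with
respect to the value $e$ of one cluster is
\[
 \ln\frac{(1-\xi)(e+y)}{e^2}\ \in\ \Bigl[\ln2,\ \ln\frac2{e^2}\Bigr]~.
\]
If this value increases, it does so by at least $1/m$. Then $e\ge t/m$ at time
$t$, and the derivative is $O(\ln n)$ on average. Hence $\Lambda$ drops by at
least $\Delta\ln2-O(n^{-1/4}\ln n)>0$.

Next we show that the indices are informative. Fix $k$, and consider a trivial
clustering of a $k$-clustered graph as $n\to\infty$. By \eqref{eq:dense} and
$x\ge2y-1$, either $\xi$ and $\nu$ are both $1-o(1)$, or $\xi\le k^2\nu=o(1)$. In
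both cases \eqref{eq:dense} also gives $H=o(1)$. So (a) is at most
$\max\{0,1-\gamma\}+o(1)$, and (b)--(d) are at most $o(1)$. Writing
\begin{equation}\label{eq:map}
 \Lambda=(1-\xi)\ln(1-\xi)+\sum\bigl(x\ln(e+y)+2e\ln(1+y/e)\bigr)~,
\end{equation}
we also obtain $\Lambda\ge(1-\xi)\ln(1-\xi)-H=-o(1)$.

The $k$ equal parts do better. They have $\xi\ge1-2/k$ and $\nu=1/k$, so (a) is
at least $1-(2+\gamma)/k$, which exceeds $\max\{0,1-\gamma\}$ for large $k$. For
$k=100$, (b)--(d) are bounded below by a positive constant. Moreover,
$e+y\le2/k$ and $e\ln(1+y/e)\le y$, so \eqref{eq:map} gives
$\Lambda\le2-0.98\ln50<-1$. Theorem~\ref{thm:simple} applies.
\qed\end{proof}

For indices that are sums over clusters, it is not even necessary to check that
they are informative, except to rule out one degenerate case. Let
$\Phi=\sum J(x,y)$, where $J$ is continuous for $0\le x\le y\le1$ and strictly
increasing in $x$ for $y<1$. Assume that $J(x,y)=\eta y+o(y)$ for some constant
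$\eta$ whenever $y\to0$ and $x=O(y^2)$. The single cluster $V$ has the value
$J(1,1)$, and the clustering into singletons has the value $\eta+o(1)$ if all
degrees are $o(m)$.

\begin{corollary}
For every such index, either no clustering of any graph has a value above
$\max\{J(1,1),\eta\}$, or finding an optimal clustering is strongly NP-hard.
\end{corollary}
\begin{proof}
The index is monotone. By \eqref{eq:dense} and continuity, a trivial clustering
of a $k$-clustered graph has the value $J(1,1)+o(1)$ or $\eta+o(1)$. Suppose some
clustering of some graph exceeds both $J(1,1)$ and $\eta$, and let
$y_1,\ldots,y_t$ be its values of $y$. Then $\sum_iJ(y_i,y_i)$ exceeds both as
well. The parts of a $k$-clustered graph can be merged into sets $C_i$ with
$|y(C_i)-y_i|\le1/k$ and $y(C_i)-x(C_i)\le2/k$. For large $k$, the value of this
clustering is arbitrarily close to $\sum_iJ(y_i,y_i)$. Thus $\Phi$ is
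informative, and Theorem~\ref{thm:main} applies.
\qed\end{proof}

\section{Conclusion}

Unless P~=~NP, no clustering index is monotone, informative, and optimizable in
polynomial time. Any two of these properties can be had together. The hardness
does not come from a particular null model or size penalty, because it is
already hard to find a nontrivial clustering that is not dominated by another
one with the same sizes.

The result has three limitations. It concerns finding an optimal clustering,
rather than computing the optimal value or approximating it within a constant.
The hard graphs are dense. Finally, indices that depend on more than the sizes
and internal weights of the clusters, such as the likelihood of a general block
model, need not be monotone in our sense. It would be interesting to know
whether a theorem of the same generality holds in any of these directions, and
in particular for graphs of bounded degree.

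\end{document}
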